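# Globally Convergent Estimation in the ODE Transformation Model for Recurrent Events

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the computation of sieve maximum pseudo-likelihood estimators in the ordinary differential equation (ODE) transformation model for recurrent events, where the baseline and the link are both unknown. The objective is not concave, and existing theory concerns its global maximizer without showing how to reach it. We work over classes of uniformly smooth parameters whose rates are bounded away from zero and infinity.

If the true link has a nondecreasing, log-concave derivative, we prove that the population pseudo-likelihood has no spurious stationary point among links of that shape. This holds for every distribution of the covariates and of independent censoring. For any other true link, some two-arm trial produces a local maximum, over unrestricted links, with the wrong sign of effect. A sufficiently large least squares term removes spurious stationary points for all links.

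Under an exponential moment condition, Fisher scoring on the modified criterion reaches statistical accuracy in $O(\log n)$ iterations from any starting value. The constants do not depend on the design or on the numbers of covariates and knots. If the sieve information is sufficiently well conditioned, a second run converges geometrically to the exact global maximizer of the pseudo-likelihood. We verify the conditioning under explicit assumptions on smoothness, design and knots. Under these assumptions the computed regression coefficients are asymptotically normal, and efficient for Poisson processes.

## 1. Introduction

Repeated hospital admissions, infections and equipment failures are commonly analyzed by regressing the expected number of events on covariates. The standard choices are the Cox-type model (Andersen and Gill, 1982; Lin et al., 2000), the accelerated mean model (Lin et al., 1998), and transformation models with a specified link (Zeng and Lin, 2006). Meng, Tang, Xu and Zhu (2025), building on Tang et al. (2023), placed all of these inside one ODE for the conditional mean,

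$$
\mu'(t)=\alpha(t)\,e^{x^\top\beta}q(\mu(t)),\qquad \mu(0)=0, \tag{1}
$$

with $\alpha$ and $q$ both unspecified. They estimate the parameters by maximizing a Poisson pseudo-likelihood over a spline sieve.

The main argument for this framework is that one gradient-based routine fits every submodel and scales to large samples. That argument has so far rested on simulations. The theorems of Meng et al. concern the global maximizer, while their algorithm is a local search started from a Cox-type fit. Tang et al. (2023, Remark 7 of the arXiv version) point out that such a search may stop at a local optimum.

Earlier work does not settle the matter. When the link is known and has a suitable log-concavity property, the likelihood of a transformation model is concave (Pratt, 1981; Hothorn et al., 2018). When it is unknown, even linear regression with log-concave errors is only bi-concave and has been fitted by stochastic search (Dümbgen et al., 2011; Samworth, 2018). Rank estimators avoid the link but maximize a discontinuous criterion (Khan and Tamer, 2007). The kernel method of Horowitz (1996) needs a preliminary estimate of $\beta$. The Isotron learns monotone single-index regressions with a number of iterations polynomial in the inverse accuracy (Kalai and Sastry, 2009; Kakade et al., 2011; Hu et al., 2024), but it does not maximize a likelihood or estimate a transformation of time. For truncated Cox models, an unknown baseline alone can create suboptimal local optima (Zilberstein et al., 2026).

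We show that the estimation problem for (1) can be solved globally. Our results hold over bounded classes of smooth parameters, in coordinates where the ODE becomes a linear relation.

First, we describe the population objective. If the true and candidate links have nondecreasing, log-concave derivatives, the expected pseudo-likelihood is nondecreasing along the straight line from the candidate to the truth (Theorem 1). The condition that makes the known-link problem concave therefore also rules out spurious stationary points when the link is estimated. Every true link that violates it admits a spurious local maximum, over unrestricted links, in some two-arm trial (Theorem 2). A least squares term restores the monotonicity for all links.

Second, we give an algorithm. Under an exponential moment condition on the event counts, Fisher scoring on the modified criterion reduces the error geometrically, from any starting value, until it reaches the statistical error (Theorem 3). This needs no Poisson assumption, no continuous covariate and no identifiability. Under a conditioning assumption, continuing on the unmodified pseudo-likelihood gives its exact global maximizer at a geometric rate (Theorem 4).

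Third, we verify the conditioning assumption and prove asymptotic normality of the computed estimator (Theorem 5). This step requires a continuously distributed index near its upper endpoint and more smoothness than Meng et al. assume. It does not require their assumptions on least favorable directions or on the information matrix.

Section 2 introduces the coordinates, and Section 3 describes the estimator and algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplemental Materials that follow.

## 2. Model Setup

Let $N(t)$ count events up to time $t$, and let $X$ take values in a compact set $\mathcal X\subset\mathbf R^d$. The process is observed up to a follow-up time $T\le\tau$, which is independent of $N$ given $X$. The mean $\mu(t,x)=E[N(t)\mid X=x]$ solves (1), and $\lambda=\partial_t\mu$ is the rate. Fix $\bar m$ larger than every value of the mean.

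Separating variables in (1) gives $\int_0^\mu 1/q=e^{x^\top\beta}\int_0^t\alpha$. Define

$$
a(t)=\frac{t\,\alpha(t)}{\int_0^t\alpha},\qquad b(m)=\frac{m}{q(m)\int_0^m 1/q},
$$

$$
H_a(t)=\int_\tau^t\frac{a(s)}{s}\,ds,\qquad K_b(m)=\int_{\bar m}^m\frac{b(v)}{v}\,dv .
$$

Then $a(0)=b(0)=1$, and (1) becomes

$$
K_b(\mu(t,x))=H_a(t)+\eta(x), \tag{2}
$$

where $\eta$ is an affine function with slope $\beta$. Conversely, (2) gives (1) with $1/q=(e^{K_b})'$ and $\alpha$ proportional to $(e^{H_a})'$. For a fixed value of $\mu$, equation (2) is linear in $\theta=(\eta,a,b)$. We write $\mu_\theta,\lambda_\theta$ for its solution and rate, and use the subscript $0$ for true values.

Put

$$
\|\theta\|_\infty=\|\eta\|_\infty+\|a\|_\infty+\|b\|_\infty,\qquad
\|\theta\|=\|\theta\|_\infty+\operatorname{Lip}(a)+\|b'\|_\infty+\|b''\|_\infty+\operatorname{Lip}(b''),
$$

where the domains are $\mathcal X$, $[0,\tau]$ and $[0,\bar m]$. The parameter space is the convex set

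$$
\Theta_M=\{\theta:\ a(0)=b(0)=1,\ a\ge 1/M,\ b\ge 1/M,\ \eta\le -1/M,\ \|\theta\|\le M\}.
$$

The constraint on $\eta$ keeps $\mu_\theta$ below $\bar m$. The functions $a$ and $b$ are as smooth as $\alpha$ and $q$, so every true parameter allowed by Meng et al. lies in some $\Theta_M$. A *direction* is a triple $\Delta=(\Delta\eta,\Delta a,\Delta b)$ with $\Delta a(0)=\Delta b(0)=0$ and $\|\Delta\|<\infty$.

The *link* is $F=K_b^{-1}$. Let $f=F'$ and

$$
J(m)=f(K_b(m))=\frac{m}{b(m)}=q(m)\int_0^m\frac{dv}{q(v)} .
$$

We call the link **log-concave** if $f$ is nondecreasing and log-concave. Since $(\log f)'=J'\circ F$, this means that $J$ is nondecreasing and concave (compare Bobkov, 1996). These links form a convex set, because averaging $b$ replaces $J$ by a weighted harmonic mean, which preserves both properties.

Examples are $q(m)\propto(1+\sigma m)^{-\gamma}$ and $q(m)\propto e^{-\sigma m}$ with $\sigma,\gamma\ge0$. They include the Cox-type model, the logarithmic transformations, and every link in the simulations of Meng et al.

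## 3. Sieve Maximum Pseudo-Likelihood Estimation

For $n$ subjects, the log pseudo-likelihood and its modification are

$$
\ell_n(\theta)=\frac1n\sum_{i=1}^n\Big\{\int_0^{T_i}\log\lambda_\theta(t,X_i)\,dN_i(t)-\mu_\theta(T_i,X_i)\Big\},
$$

$$
L_\rho(\theta)=\ell_n(\theta)-\frac{\rho}{2n}\sum_{i=1}^n\int_0^{T_i}\{N_i(t)-\mu_\theta(t,X_i)\}^2dt,\qquad \rho\ge0 .
$$

The expectation of each term is maximized at $\theta_0$, so the modification does not change the target.

### 3.1 Sieve Spaces

Let $\Theta_n\subset\Theta_M$ be compact and convex, and let $V_n$ be the span of $\Theta_n-\Theta_n$, of finite dimension $D\ge1$. A sieve maximum pseudo-likelihood estimator (SMPLE) is a global maximizer $\hat\theta$ of $\ell_n$ over $\Theta_n$.

The natural choice takes $a$ and $b$ to be splines. Meng et al. instead put splines on $\log\alpha$ and $\log q$. The model and the pseudo-likelihood are the same, but our sieve is convex in the coordinates of (2). Linear restrictions such as $\beta_1=1$ are allowed.

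### 3.2 Optimization Algorithm

Dots denote derivatives along $\theta+s\Delta$ at $s=0$. A point $\theta$ is *stationary* for $L$ on a convex set if $\dot L(\theta)[\tilde\theta-\theta]\le0$ for all $\tilde\theta$ in the set. Let $\psi_\theta[\Delta]$ be the derivative of $\log\lambda_\theta$, and define

$$
\|\phi\|_n^2=\frac1n\sum_i\int_0^{T_i}\phi(t,X_i)^2dt,\qquad I_\theta[\Delta]=\big\|\lambda_\theta^{1/2}\psi_\theta[\Delta]\big\|_n^2 .
$$

One step of constrained Fisher scoring for $L_\rho$ is as follows.

1. Choose $\Delta^j$ to maximize $\dot L_\rho(\theta^j)[\Delta]-\tfrac12I_{\theta^j}[\Delta]$ subject to $\theta^j+\Delta\in\Theta_n$.
2. Set $\theta^{j+1}=\theta^j+s\Delta^j$, where $s$ maximizes $L_\rho$ over $\{0\}\cup\{2^{-l}:0\le l\le\log_2n\}$.

Step 1 is a convex program in $D$ variables, and an ordinary quadratic program if $\Theta_n$ is a polytope. One iteration uses $O(\log n)$ passes over the data, each of which separates across subjects. We treat these programs, the one-dimensional integrals and the solution of (2) as exact.

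The *two-stage algorithm* runs Fisher scoring for $L_\rho$ and then continues with $\rho=0$.

## 4. Theoretical Results

In Theorems 1, 3 and 4, the constants $c,c_0,C,n_0>0$ depend only on $(M,\tau,\bar m,\rho)$.

For any law of $(X,T)$, the population criterion is, up to a constant,

$$
\bar L_\rho(\theta)=E\int_0^T\Big\{\lambda_0\log\lambda_\theta-\lambda_\theta-\frac\rho2(\mu_\theta-\mu_0)^2\Big\}dt .
$$

Write $\bar\ell=\bar L_0$.

**Theorem 1 (No spurious stationary points).** *There is $\rho_0=\rho_0(M,\tau,\bar m)$ with the following property. Let $\theta,\theta_0\in\Theta_M$, and suppose that either both links are log-concave and $\rho\ge0$, or $\rho\ge\rho_0$. Then, for every law of $(X,T)$,*

$$
\dot{\bar L}_\rho(\theta)[\theta_0-\theta]\ \ge\ c\,E\int_0^T(\lambda_\theta-\lambda_0)^2dt. \tag{3}
$$

*In particular, if the true link is log-concave, every stationary point of $\bar\ell$ on the log-concave part of $\Theta_M$ is a global maximizer. For any true link, the same holds for $\bar L_\rho$ on $\Theta_M$ when $\rho\ge\rho_0$.*

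Inequality (3) is a form of the weak quasi-convexity of Hardt et al. (2018). Its proof compares the fitted and true means through the true inverse link, as in the analysis of the Isotron. That comparison handles the least squares term at once. The pseudo-likelihood involves the derivative of the mean, and the corresponding integrand has no fixed sign. The new ingredient is an exact identity (Lemma 2) that rewrites its integral as a sum of terms which are all nonnegative for log-concave links.

To examine the shape condition, define a *two-arm trial with link $b_0$* by taking $X$ uniform on $\{0,1\}$, $T=\tau$, and a true parameter $(\eta_0,a_0,b_0)\in\bigcup_M\Theta_M$ with slope $\beta_0>0$. The *pooled fit* assigns the average of the two true rates to both arms. No parameter with $\beta=0$ fits better.

**Theorem 2 (Role of the shape condition).** *Let $b_0$ be the link component of an element of some $\Theta_M$.*

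*(i) If the link is log-concave, then in every two-arm trial with this link, no parameter with $\beta<0$ has a larger value of $\bar\ell$ than the pooled fit.*

*(ii) Otherwise there is a two-arm trial with this link such that, for all large $M$, $\bar\ell$ has a non-global local maximum on $\Theta_M$ with $\beta<0$ that is strictly better than the pooled fit.*

Coding the arms as $(1,0)$ and $(0,1)$ turns $\beta$ into $\beta_2-\beta_1$. Fixing $\beta_1=1$ therefore does not remove these maxima.

For finite samples we use two regularity conditions. Probabilities and expectations in them, and in Theorems 3 and 4, are conditional on all $(X_i,T_i)$.

- **(C1)** The processes $N_i$ are independent with means $\mu_0(\cdot,X_i)$, and $\theta_0\in\Theta_M$.
- **(C2)** $E[e^{N_i(\tau)/M}dN_i(t)]\le M\,dt$ for every $i$.

Condition (C2) is Condition (C7) of Meng et al. with an arbitrarily small exponent. For large $M$ it holds for Poisson processes and for gamma frailty models. Define

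$$
\delta(\theta)=\|\lambda_\theta-\lambda_0\|_n,\qquad r^2=\frac{D\log n}{n}+\min_{\theta\in\Theta_n}\|\theta-\theta_0\|_\infty^2 .
$$

**Theorem 3 (Global geometric convergence).** *Assume (C1), (C2), $n\ge n_0$, and one of the following:*

*(a) $\rho=0$, and $\theta_0$ and all elements of $\Theta_n$ have log-concave links;*

*(b) $\rho\ge\rho_0$.*

*With probability at least $1-1/n$, both statements below hold.*

*(i) Every $\theta\in\Theta_n$ satisfies*

$$
\delta(\theta)^2\le C\Big\{r^2+\max_{\tilde\theta\in\Theta_n}\dot L_\rho(\theta)[\tilde\theta-\theta]\Big\}.
$$

*In particular, every stationary point has $\delta(\theta)^2\le Cr^2$.*

*(ii) From every starting value in $\Theta_n$, the Fisher scoring iterates satisfy*

$$
\delta(\theta^j)^2\le C\{(1-c)^j+r^2\},\qquad j\ge0 .
$$

For example, suppose $a_0,b_0\in C^p$ with $p\ge3$, and $\Theta_n$ is a spline sieve that has $k\asymp(n/\log n)^{1/(2p+1)}$ knots and contains the standard spline approximation to $\theta_0$. In case (b), $O(\log n)$ iterations give squared error of order

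$$
d\log n/n+(\log n/n)^{2p/(2p+1)}.
$$

For fixed $d$ this is the usual one-dimensional nonparametric rate, up to the logarithm.

The proof of (i) uses log-concavity only at $\theta$ and $\theta_0$. If the true link is log-concave, a stationary point of $\ell_n$ on an unrestricted sieve can thus be certified by inspecting its fitted link.

Part (i) is in the spirit of Loh and Wainwright (2015). Part (ii) rests on a bound for the second derivative of $\log\lambda_\theta$ in terms of the first (Lemma 1). This bound plays the role of generalized self-concordance in convex problems (Bach, 2010; Karimireddy et al., 2018) and of the tangential cone condition in inverse problems (Hanke et al., 1995). It is the reason no condition number appears.

To locate the exact maximizer, we need the sieve parameter to be identified. Let

$$
\kappa=\sup_{0\ne\Delta\in V_n}\|\Delta\|\big/\|\psi_{\theta_0}[\Delta]\|_n .
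$$

**Theorem 4 (Computation of the SMPLE).** *Under the conditions of Theorem 3, run the two-stage algorithm from any starting value, with at least $C\log n$ iterations in the first stage. With probability at least $1-1/n$, the following hold. All second-stage iterates $\theta^j$ satisfy $\delta(\theta^j)\le Cr$. If also $\kappa r\le c_0$, the global maximizer $\hat\theta$ of $\ell_n$ over $\Theta_n$ is unique, and*

$$
\|\theta^j-\hat\theta\|\le C(1-c)^j .
$$

*If $\kappa r\le c_0$ in case (a), then $\hat\theta$ is the only stationary point of $\ell_n$ on $\Theta_n$.*

The value of $\rho_0$ need not be known. For large $n$, one may run the first stage for $\rho=1,2,4,\dots$ up to $\log n$ and keep the output with the largest $\ell_n$. The second stage uses only that this value is large.

For inference we fix $d$ and the data distribution, and add two conditions. Write $V=\eta_0(X)$, $v_+=\max_{\mathcal X}\eta_0$ and $m_0=\max_{\mathcal X}\mu_0(\tau,\cdot)$. The subscript $-1$ removes the first coordinate.

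- **(C3)** The subjects are i.i.d., $\mathcal X$ is the support of $X$, and the first coordinate of $\beta_0$ is $1$. The probability $\Pr(T=\tau\mid X)$ is bounded away from zero, and $E\operatorname{Var}(X_{-1}\mid V)$ is positive definite. For some $\nu\ge0$, the law of $V$ dominates a positive multiple of $(v_+-v)^\nu dv$ on a left neighborhood of $v_+$.
- **(C4)** We have $a_0\in C^p[0,\tau]$ and $b_0\in C^p[0,m_0]$ for an integer $p>5+\nu/2$. Let $\mathcal S_k$ consist of the triples with $\beta_1=1$ and $a(0)=b(0)=1$ in which $a$ and $b$ are splines of order $p$ on $k$ equal subintervals of $[0,\tau]$ and $[0,m_0]$. Above $m_0$, both $b$ and $b_0$ are continued by their second-order Taylor polynomials. The sieve $\Theta_n\subset\mathcal S_k$ contains all elements of $\mathcal S_k$ within a fixed $\|\cdot\|$-distance of $\theta_0$, and
$$
\sqrt n\,k^{-p}\to0,\qquad k^{5+\nu/2}\log n/\sqrt n\to0 .
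$$

Values of $b_0$ above $m_0$ affect only the intercept, so the continuation is no restriction when $\bar m$ is close to $m_0$. As in Meng et al., the knots for the link are placed on the range of the true mean.

Let $\mathcal H$ be the Hilbert space with $\|\phi\|_{\mathcal H}^2=E\int_0^T\phi^2\lambda_0\,dt$. Let $\psi^{\rm eff}$ be $J_0'(\mu_0)X_{-1}$ minus its componentwise projection on the closure of $\{\psi_{\theta_0}[\Delta]:\Delta\beta=0\}$. Set

$$
\mathbf A=E\int_0^T(\psi^{\rm eff})^{\otimes2}\lambda_0\,dt,\qquad \mathbf B=\operatorname{Var}\int_0^T\psi^{\rm eff}\,d(N-\mu_0).
$$

**Theorem 5 (Asymptotic normality of the computed estimator).** *Assume (C1)–(C4) and fix $\rho\ge\rho_0$. Then $\mathbf A$ is positive definite and $\kappa r\to0$ in probability. Let $\tilde\beta$ be the output of the two-stage algorithm from any starting value, with at least $C\log n$ iterations in each stage. Then*

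$$
\sqrt n(\tilde\beta-\beta_0)_{-1}\to_d N(0,\mathbf A^{-1}\mathbf B\mathbf A^{-1}).
$$

*If $N$ is a Poisson process given $X$, then $\mathbf B=\mathbf A$ and the estimator is semiparametrically efficient in the Poisson model.*

The sandwich form of the limit is that of Meng et al. Their theorem concerns the global maximizer, and it assumes an angle condition, smooth least favorable directions and nonsingular information (their (C6), (C8) and (C9)). Theorem 5 replaces these by (C3), at the price of higher smoothness and an undersmoothed sieve.

## 5. Conclusion

Over bounded smooth classes, the nonconcavity of the ODE pseudo-likelihood does not prevent global estimation. Log-concave links give a population objective without spurious stationary points, and a least squares term extends this property to all links. Under the stated moment and conditioning assumptions, Fisher scoring then computes the SMPLE to polynomial accuracy in $O(\log n)$ iterations.

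The log-concave case of Theorem 1 also applies to the transformation model for survival data in Tang et al. (2023). With $\lambda$ the hazard and $T$ the observed time, truncated at $\tau$, the expected log-likelihood is again $\bar\ell$.

Several questions remain. Our constants deteriorate quickly with $M$, and we have not studied the algorithm numerically. We do not know whether a log-concave truth excludes spurious maxima of $\bar\ell$ whose fitted links are not log-concave. Time-dependent covariates destroy the linearity of (2) and need a different argument.

## Supplemental Materials

We write $\lesssim$ and $\asymp$ for bounds up to constants of the kind described in Section 4. The constants $c$ and $C$ may change from line to line.

### S1. Sensitivity of the ODE Solution

Fix $x$ and $T>0$, and let $|\cdot|_T$ be the norm of $L_2[0,T]$. All bounds are uniform in $(x,T)$, so they also hold for $\|\cdot\|_n$. We use Hardy's inequality, $|t^{-1}\int_0^t\phi|_T\le2|\phi|_T$.

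On $\Theta_M$ we have $|H_a(t)-\log(t/\tau)|\le M\tau$ and $|K_b(m)-\log(m/\bar m)|\le M\bar m$. Hence

$$
\mu\asymp t,\quad J(m)\asymp m,\quad \lambda=J(\mu)a(t)/t\asymp1,\quad J'(0)=1,\quad |J'|+|J''|\lesssim1. \tag{4}
$$

For a direction $\Delta$, put $A=\Delta a/a$, $B=\Delta b/b$, and

$$
u=H_{\Delta a}(t)+\Delta\eta(x)-K_{\Delta b}(\mu),\qquad z=A(t)-B(\mu).
$$

Differentiating (2) and the formula for $\lambda$ gives

$$
\dot\mu=J(\mu)u,\qquad \psi=J'(\mu)u+z,\qquad \partial_tu=(a/t)z. \tag{5}
$$

Also $\dot u=-Bu$ and $\dot z=-(A+B)z-B'Ju$, and the derivative of $J$ at a fixed argument is $-JB$. Therefore

$$
\dot\psi=JJ''u^2-2(JB)'u-(A+B)z, \tag{6}
$$

where functions of $m$ are evaluated at $\mu$.

**Lemma 1.** *Let $\theta,\tilde\theta\in\Theta_M$ have rates $\lambda,\tilde\lambda$, and let $\theta_s=\theta+s(\tilde\theta-\theta)$ for $0\le s\le1$. For any direction $\Delta$, with $\psi=\psi_\theta[\Delta]$:*

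*(i) $\sup|\psi|\lesssim\|\Delta\|$, $\ |\psi|_T\lesssim\|\Delta\|_\infty$, and $|u|_T+|z|_T\lesssim|\psi|_T$;*

*(ii) $|\dot\psi|_T\lesssim\|\Delta\|\,|\psi|_T$;*

*(iii) $|\psi_{\theta_s}[\tilde\theta-\theta]|_T\asymp|\tilde\lambda-\lambda|_T$;*

*(iv) $|\psi_{\tilde\theta}[\Delta]-\psi|_T\lesssim\|\Delta\|\,|\tilde\lambda-\lambda|_T+\|\tilde\theta-\theta\|\,|\psi|_T$.*

*Proof.* (i) Since $\Delta a(0)=\Delta b(0)=0$, we have $|u|\lesssim\|\Delta\|$. Also $|u|\lesssim\|\Delta\|_\infty(1+|\log t|)$ and $|z|\lesssim\|\Delta\|_\infty$. These give the first two bounds. Next, $J(\mu)u=\dot\mu=\int_0^t\psi\lambda$, so Hardy's inequality bounds $|u|_T$. Then (5) bounds $|z|_T$.

(ii) By (6), $|\dot\psi|\lesssim\|\Delta\|(|u|+|z|)$ pointwise. Apply (i).

(iii) Take $\Delta=\tilde\theta-\theta$, so that $\|\Delta\|\le2M$. By (ii) and Gronwall's inequality, $|\psi_{\theta_s}[\Delta]|_T\asymp|\psi|_T$. Since $\tilde\lambda-\lambda=\int_0^1\lambda_{\theta_s}\psi_{\theta_s}[\Delta]\,ds$, we get $|\tilde\lambda-\lambda|_T\lesssim|\psi|_T$.

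For the converse, linearity of (2) and the last formula in (5) give

$$
u=\tilde K(\tilde\mu)-\tilde K(\mu),\qquad z=\frac ta\Big\{\frac{\tilde\lambda}{\tilde J(\tilde\mu)}-\frac{\lambda}{\tilde J(\mu)}\Big\}. \tag{7}
$$

By (4), $|u|+|z|\lesssim|\tilde\lambda-\lambda|+|\tilde\mu-\mu|/t$. Hardy's inequality finishes the argument.

(iv) On finite-dimensional affine sets, $\log\lambda_\theta$ is twice continuously differentiable in $\theta$. Apply (ii) to the sum and difference of two directions of unit norm, and then rescale. This shows that the mixed second derivative in directions $\Delta,\Delta'$ has norm at most

$$
C\{\|\Delta\|\,|\psi_\theta[\Delta']|_T+\|\Delta'\|\,|\psi_\theta[\Delta]|_T\}.
$$

Use this at $\theta_s$ with $\Delta'=\tilde\theta-\theta$, and apply (iii) and Gronwall's inequality. ∎

### S2. Proof of Theorem 1

It suffices to treat one value of $(x,T)$. For $\Delta=\theta_0-\theta$, the derivative of the expected pseudo-likelihood is

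$$
\Gamma=\int_0^T\psi\,(\lambda_0-\lambda)\,dt .
$$

Use $m=\mu(t)\in[0,m_T]$ as the variable, with $m_T=\mu(T)$, and define $\Phi(m)=\mu_0(t)$. Primes now denote derivatives in $m$. Then $\Phi'=\lambda_0/\lambda$ and $\Phi\asymp m$. By (7), $u=K_0(\Phi)-K_0(m)$. Since $\psi\lambda=\partial_t\dot\mu$, we also have $\psi=(Ju)'$. Thus

$$
\Gamma=\int_0^{m_T}(\Phi'-1)(Ju)'\,dm .
$$

With $J_0=J_0(m)$ unless another argument is shown, define

$$
Q=\int_m^{\Phi}\{K_0(v)-K_0(m)\}\,dv,\qquad R=\frac{\Phi-m}{J_0}-u,\qquad S=J_0+J_0'\cdot(\Phi-m)-J_0(\Phi).
$$

**Lemma 2.** *For all $\theta,\theta_0\in\Theta_M$,*

$$
\Gamma=(J'Q+JR)(m_T)+\int_0^{m_T}\Big\{J\,J_0(\Phi)\,u'^2-J''Q+\frac{JS}{J_0^2}\Big\}dm. \tag{8}
$$

*Proof.* Since $K_0'=1/J_0$, we have $Q'=u\Phi'-(\Phi-m)/J_0$. Hence $(\Phi'-1)u=Q'+R$. Next,

$$
(\Phi'-1)u'-R'=\Phi'\Big(u'-\frac1{J_0}\Big)+\frac1{J_0}+\frac{(\Phi-m)J_0'}{J_0^2}.
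$$

Substituting $\Phi'=J_0(\Phi)(u'+1/J_0)$ turns the right side into $J_0(\Phi)u'^2+S/J_0^2$. The integrand of $\Gamma$ therefore equals $(J'Q+JR)'$ plus the integrand in (8). Finally, $J'Q+JR=O(m)$ as $m\to0$. ∎

By (4), $|\Phi-m|\asymp m|u|$, $Q\asymp mu^2$, $|S|\lesssim m^2u^2$ and $JJ_0(\Phi)\asymp m^2$. Let

$$
W=m_Tu(m_T)^2+\int_0^{m_T}m^2u'^2\,dm .
$$

Integration by parts gives

$$
\int u^2=m_Tu(m_T)^2-2\int muu'\le m_Tu(m_T)^2+\tfrac12\int u^2+2\int m^2u'^2,
$$

so $\int u^2\le4W$. By Lemma 1(iii) and $\psi=J'u+Ju'$,

$$
|\lambda-\lambda_0|_T^2\lesssim|\psi|_T^2\lesssim W. \tag{9}
$$

*Log-concave links.* Here $K_0$ and $J_0$ are concave, so $R\ge0$ and $S\ge0$. Let $\pi$ have density $-J''$ on $[0,m_T]$ and an atom of mass $J'(m_T)$ at $m_T$. It is a probability measure because $J'(0)=1$. By (8),

$$
\Gamma\gtrsim\int m^2u'^2\,dm+\int Q\,d\pi .
$$

The density of $\pi$ is bounded and $m_T\le\bar m$. Hence $\pi[\epsilon m_T,m_T]\ge1/2$ for a constant $\epsilon\in(0,1)$. For $m$ in this interval, the Cauchy–Schwarz inequality gives

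$$
m_Tu(m_T)^2\le2m_Tu(m)^2+\frac{2m_T}{m}\int_m^{m_T}v^2u'(v)^2dv\lesssim Q(m)+\int_0^{m_T}v^2u'(v)^2dv .
$$

Integrating against $\pi$ yields $\Gamma\gtrsim W\gtrsim|\lambda-\lambda_0|_T^2$.

*General links.* By (4), $J'(m)\ge1-Cm$ and $J_0'(m)\ge-Cm$. Since

$$
R=\int_m^\Phi\int_m^v\frac{J_0'(y)}{J_0(y)^2}\,dy\,dv,
$$

it follows that $JR\ge-Cm^2u^2$. Then (8) gives

$$
\Gamma\ge cW-C\Big\{m_T^2u(m_T)^2+\int_0^{m_T}mu^2dm\Big\}.
$$

Let $h=\mu_0-\mu$, as a function of $t$. The term in braces is at most a constant times $h(T)^2+\int_0^Th^2/t\,dt$. We have $h(T)^2=2\int_0^Th(\lambda_0-\lambda)\,dt$. The Cauchy–Schwarz and Hardy inequalities therefore bound both parts by $C|h|_T|\lambda-\lambda_0|_T$. With (9), we obtain

$$
\Gamma\ge c|\lambda-\lambda_0|_T^2-C|h|_T^2 .
$$

The least squares term contributes $\rho\int_0^Th\,J(\mu)u\,dt$. This is at least $c\rho|h|_T^2$, because $J(\mu)u$ has the sign of $h$ and is comparable to it. The contribution is always nonnegative, and it absorbs $C|h|_T^2$ once $\rho$ exceeds a constant $\rho_0$. This proves (3) in both cases.

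At a stationary point the left side of (3) is nonpositive. So $\lambda_\theta=\lambda_0$ almost everywhere on the observed region, and $\theta$ is a global maximizer. ∎

### S3. Proof of Theorem 2

Let $\lambda_{00},\lambda_{01}$ be the true rates in the two arms, and let $\bar\lambda,\bar\mu$ be the pooled rate and mean.

(i) We have $\lambda_{01}/\lambda_{00}=f_0(s+\beta_0)/f_0(s)$ with $s=H_0(t)+\eta_0(0)$. This ratio is at least one and nonincreasing. So $\omega=(\lambda_{01}-\lambda_{00})/(\lambda_{01}+\lambda_{00})$ is nonnegative and nonincreasing. By concavity of $\bar\ell$ in the two rates, $\bar\ell(\theta)$ exceeds the pooled value by at most

$$
\tfrac12\int_0^\tau\omega\,d\{\mu_\theta(t,1)-\mu_\theta(t,0)\}.
$$

If $\beta<0$, the expression in braces is nonpositive. Integration by parts shows that the integral is nonpositive too.

(ii) Either $J_0'<0$ on an interval, or $J_0'(m_1)<J_0'(m_2)$ for some $0<m_1<m_2<\bar m$. In the first case, let $\chi$ rise smoothly from $0$ to $1$ within that interval. In the second, let it rise to $1$ near $m_1$ and return to $0$ near $m_2$. In both cases $\chi\ge0$ vanishes near zero, and $\int_0^{m_3}\chi'J_0'<0$ for some $m_3<\bar m$. Choose $\sigma$ so large that $J(m)=m+\sigma\chi(m)$ satisfies $\int_0^{m_3}J'J_0'<0$.

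Take $a_0\equiv1$ and $\eta_0(x)=K_0(m_3)+\beta_0x$, with $\beta_0>0$ small. The pooled fit is represented by

$$
b(m)=m/J(m),\qquad a(t)=t\bar\lambda(t)/J(\bar\mu(t)),\qquad \eta\equiv K_b(\bar\mu(\tau)).
$$

This parameter lies in $\Theta_M$ for large $M$, since $\bar\lambda$ and $\bar\mu/t$ are positive and Lipschitz. By (5), the derivative of $\bar\ell$ in $\beta$ at this point is

$$
\frac14\int_0^\tau J'(\bar\mu)(\lambda_{01}-\lambda_{00})\,dt=\frac{\beta_0}4\Big\{\int_0^{m_3}J'J_0'\,dm+o(1)\Big\},\qquad\beta_0\downarrow0 .
$$

Fix $\beta_0$ so that this is negative. For large $M$, some element of $\Theta_M$ with $\beta<0$ then beats every element with $\beta=0$.

The set $\Theta_M\cap\{\beta\le0\}$ is compact in $\|\cdot\|_\infty$, and $\bar\ell$ is continuous in this norm by Lemma 1(i). Its maximum over this set is attained at a point with $\beta<0$, which is a local maximum on $\Theta_M$. That point orders the two means incorrectly, so it is not a global maximum. ∎

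### S4. Proofs of Theorems 3 and 4

In this section $\bar L_\rho$ refers to the empirical law of $(X_i,T_i)$. Define

$$
Z(\phi)=\frac1n\sum_i\int_0^{T_i}\phi\,d\{N_i-\mu_0(\cdot,X_i)\},\qquad \phi_\theta(t)=\log\lambda_\theta(t)+\rho\int_t^T\mu_\theta(s)\,ds,
$$

where $\phi$ is evaluated at $(X_i,T_i)$ in the $i$th term. By Fubini's theorem, $L_\rho(\theta)-\bar L_\rho(\theta)-Z(\phi_\theta)$ does not depend on $\theta$.

**Lemma 3.** *With probability at least $1-1/n$, the bound $|Z(\phi)|\lesssim r\|\phi\|_n+r^2$ holds simultaneously for all functions*

$$
\phi_\theta-\phi_{\theta_0},\qquad\dot\phi_\theta[\Delta],\qquad\ddot\phi_\theta[\Delta],\qquad\psi_\theta[\Delta]-\psi_{\theta_0}[\Delta],
$$

*with $\theta\in\Theta_n$, $\Delta\in V_n$ and $\|\Delta\|\le1$, both for the given $\rho$ and for $\rho=0$.*

*Proof.* If $|\phi|\le C$, Hölder's inequality and (C2) give, for $j\ge2$,

$$
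E\Big|\int_0^{T_i}\phi\,dN_i\Big|^j\le C^{j-2}E\Big[N_i(\tau)^{j-1}\int_0^{T_i}\phi^2dN_i\Big]\le j!\,C_1^{\,j-1}|\phi|_{T_i}^2 .
$$

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) then gives

$$
|Z(\phi)|\lesssim\|\phi\|_n\sqrt{y/n}+y/n
$$

with probability at least $1-2e^{-y}$. Taking $\phi=1$ shows that $n^{-1}\sum_iN_i(T_i)\lesssim1$ with probability at least $1-1/(2n)$.

By (4)–(6), each listed family is uniformly bounded and is Lipschitz from $(\theta,\Delta)$, with norm $\|\cdot\|$, to the supremum norm. This is where $\operatorname{Lip}(b'')\le M$ is used. Each family therefore has a $1/n$-net with at most $(Cn)^{2D}$ elements. Apply the tail bound to the nets with $y=C'D\log n$. Passing to a nearest net point changes $Z$ and $\|\cdot\|_n$ by $O(1/n)$. ∎

We work on this event. Let $L$ be $L_\rho$ or $\ell_n$. For $\theta\in\Theta_n$ and $\Delta\in V_n$, write $w=\|\psi_\theta[\Delta]\|_n$ and $\delta=\delta(\theta)$.

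By (4), $\bar L(\theta_0)-\bar L(\theta)\asymp\delta^2$. The first two derivatives of $\bar L$ are the averaged integrals of

$$
\psi(\lambda_0-\lambda)+\rho(\mu_0-\mu)\dot\mu
\quad\text{and}\quad
\dot\psi(\lambda_0-\lambda)-\psi^2\lambda+\rho\{(\mu_0-\mu)\ddot\mu-\dot\mu^2\},
$$

where $\dot\mu=\int_0^t\psi\lambda$ and $\ddot\mu=\int_0^t(\dot\psi+\psi^2)\lambda$. Lemmas 1 and 3, with homogeneity in $\Delta$, give

$$
c\delta^2-Cr^2\le L(\theta_0)-L(\theta)\le C(\delta^2+r^2), \tag{10}
$$

$$
|\dot{\bar L}|\lesssim\delta w,\qquad|\dot L-\dot{\bar L}|\lesssim rw+r^2\|\Delta\|, \tag{11}
$$

$$
|\ddot L|\lesssim w^2+\xi,\qquad|\ddot\ell_n+I_\theta[\Delta]|\lesssim\xi,\qquad \xi=\|\Delta\|w(\delta+r)+r^2\|\Delta\|^2. \tag{12}
$$

The first bound in (11) holds for every direction. Also $I_\theta[\Delta]\asymp w^2$.

**Proof of Theorem 3.** (i) Choose $\theta^*\in\Theta_n$ with $\|\theta^*-\theta_0\|_\infty\le r$. Write

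$$
\Delta^*=\theta^*-\theta=(\theta_0-\theta)+(\theta^*-\theta_0).
$$

Lemma 1(i) and (iii) give $\|\psi_\theta[\Delta^*]\|_n\lesssim\delta+r$. Theorem 1 and (11) give

$$
\dot L_\rho(\theta)[\Delta^*]\ge c\delta^2-C\delta r-Cr(\delta+r)\ge c'\delta^2-C'r^2. \tag{13}
$$

This proves (i).

(ii) Let $\Delta$ be the scoring direction at $\theta=\theta^j$, and put $g=\dot L_\rho(\theta)[\Delta]$. The value $s=1$ maximizes $sg-s^2I_\theta[\Delta]/2$ on $[0,1]$. Hence

$$
g\ge I_\theta[\Delta]\gtrsim w^2. \tag{14}
$$

Suppose $\delta\ge C_1r$ for a large constant $C_1$. Compare $\Delta$ with the feasible direction $\sigma\Delta^*$, for a small constant $\sigma$. By (13),

$$
g\ge\sigma\dot L_\rho(\theta)[\Delta^*]-\tfrac12\sigma^2I_\theta[\Delta^*]\gtrsim\delta^2 .
$$

Along $\theta_s=\theta+s\Delta$, Lemma 1(iii) gives $\|\psi_{\theta_s}[\Delta]\|_n\asymp w$ and $\delta(\theta_s)\lesssim\delta+w$. Since $\|\Delta\|\le2M$, (12) yields

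$$
|\ddot L_\rho(\theta_s)[\Delta]|\lesssim w^2+\delta^2+r^2\lesssim g .
$$

A step of length $s$ therefore gains at least $sg-Cs^2g$. A fixed small dyadic $s$ belongs to the search grid when $n\ge n_0$, so the iteration gains at least $c\delta^2$.

Let $\mathcal E_j=L_\rho(\theta_0)-L_\rho(\theta^j)$, which is nonincreasing in $j$. By (10), $\mathcal E_j\lesssim\delta^2$ in the case just treated, and $\mathcal E_j\lesssim r^2$ otherwise. In both cases

$$
\mathcal E_{j+1}\le\max\{(1-c)\mathcal E_j,\ Cr^2\}.
$$

Since $\mathcal E_0\lesssim1+r^2$, another use of (10) proves (ii). ∎

**Proof of Theorem 4.** The first stage ends at a point with $\delta\lesssim r$. By (10), this point satisfies $\ell_n(\theta)\ge\ell_n(\theta_0)-Cr^2$. The same inequality then holds for all later iterates and for every global maximizer. By (10) again, all these points have $\delta\lesssim r$.

Now suppose $\kappa r\le c_0$. Consider any segment $\theta_s=\theta+s\Delta$ in $\Theta_n$ with $\delta(\theta)\lesssim r$ and $w=\|\psi_\theta[\Delta]\|_n\lesssim r$. Along it, $\delta(\theta_s)\lesssim r$ and $\|\psi_{\theta_s}[\Delta]\|_n\asymp w$. Lemma 1(iv) gives

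$$
\|\Delta\|\le\kappa\|\psi_{\theta_0}[\Delta]\|_n\lesssim\kappa w+\kappa r\|\Delta\| .
$$

For small $c_0$ we conclude that $\|\Delta\|\lesssim\kappa w$, and then $\xi\lesssim\kappa r\,w^2$ in (12). Decreasing $c_0$ if necessary,

$$
\|\Delta\|\lesssim\kappa w,\qquad-\ddot\ell_n(\theta_s)[\Delta]\asymp w^2\quad(0\le s\le1). \tag{15}
$$

We use (15) for two kinds of segments. The first joins two points with $\delta\lesssim r$, and has $w\lesssim r$ by Lemma 1(iii). The second is the scoring segment at such a point. There (11) and (14) give $w^2\lesssim g\lesssim rw+r^2$, so again $w\lesssim r$. The constants in these bounds are fixed before $c_0$ is chosen.

By (15), $\ell_n$ is strictly concave between any two distinct points with $\delta\lesssim r$. At most one such point is therefore stationary. This proves uniqueness of $\hat\theta$. With Theorem 3(i), it also proves the claim for case (a).

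Let $e_j=\ell_n(\hat\theta)-\ell_n(\theta^j)$, $\hat\Delta=\hat\theta-\theta^j$ and $\hat w=\|\psi_{\theta^j}[\hat\Delta]\|_n$. Expand $\ell_n$ from each end of this segment, using (15) and the stationarity of $\hat\theta$. This gives

$$
\dot\ell_n(\theta^j)[\hat\Delta]\ge e_j+c\hat w^2,\qquad e_j\ge c\hat w^2 .
$$

Comparing the scoring direction with a small constant multiple of $\hat\Delta$ yields $g\gtrsim e_j$. On the scoring segment, $|\ddot\ell_n|\lesssim g$ by (14) and (15). So the iteration gains at least $ce_j$, and $e_j\le(1-c)^je_0$. By (10), $e_0\lesssim r^2$. Hence

$$
\|\theta^j-\hat\theta\|^2\lesssim\kappa^2e_j\lesssim\kappa^2r^2(1-c)^j\lesssim(1-c)^j. \qquad ∎
$$

### S5. Proof of Theorem 5

Constants may now depend on the data distribution and on the quantities in (C3) and (C4), but not on $n$ or $k$. Write $\psi_0=\psi_{\theta_0}$ and $\bar\kappa=k^{4+\nu/2}$.

**Lemma 4.** *Every direction with $\Delta\beta_1=0$ satisfies $|\Delta\beta|\lesssim\|\psi_0[\Delta]\|_{\mathcal H}$. Every $\Delta\in V_n$ satisfies $\|\Delta\|\lesssim\bar\kappa\|\psi_0[\Delta]\|_{\mathcal H}$.*

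*Proof.* Let $w=\|\psi_0[\Delta]\|_{\mathcal H}$. By (C3) and Lemma 1(i),

$$
E\int_0^\tau(u^2+z^2)\,dt\lesssim w^2. \tag{16}
$$

For fixed $t$, $u-X^\top\Delta\beta$ is a function of $V$. So $Eu^2\ge\Delta\beta^\top E\operatorname{Var}(X\mid V)\Delta\beta$, which proves the first claim.

Change variables to $s=H_0(t)\le0$ and $y=K_0(\mu_0)=s+V$. Regard $A$ and $B$ as functions of $s$ and $y$. Then $z=A(s)-B(y)$, $dt\asymp e^sds$ and $dm\asymp e^ydy$. Choose $l>0$ so that the density bound in (C3) holds on $[v_+-4l,v_+]$. For $j\ge0$, put

$$
U_j=[-(j+1)l,-jl],\qquad Y_j=[v_+-(j+4)l,\ v_+-(j+2)l].
$$

On $U_j\times Y_j$ we have $y-s\in[v_+-4l,v_+-l]$, where the density bound is bounded away from zero. Let $\bar A_j$ be the average of $A$ on $U_j$. Expanding $\iint(A-B)^2$ and using (16) gives

$$
\int_{U_j}(A-\bar A_j)^2+\int_{Y_j}(B-\bar A_j)^2\lesssim e^{jl}w^2. \tag{17}
$$

Consecutive $Y_j$ overlap in an interval of length $l$, so $|\bar A_{j+1}-\bar A_j|\lesssim e^{jl/2}w$.

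As a function of $(s,y)$, $u-X^\top\Delta\beta$ has partial derivatives $A(s)$ and $-B(y)$. On $U_0\times Y_0$ it therefore equals a constant plus $\bar A_0(s-y)+O(w)$, by (17). Its $L_2$ norm there is $O(w)$, by (16) and the first claim. Hence $|\bar A_0|\lesssim w$. Summing the differences, (17) holds with $\bar A_j$ replaced by zero.

It remains to control $B$ on $[v_+-2l,v_+]$. Integrate $B(y)^2\le2z^2+2A(y-v)^2$ against $(v_+-v)^\nu dv\,dy$ over $v\in[y,v_+]$. This gives

$$
\int_{v_+-2l}^{v_+}B(y)^2(v_+-y)^{\nu+1}dy\lesssim w^2 .
$$

The endpoints of the middle third of any knot interval have ratio at most two. Its image under $H_0$ or $K_0$ therefore meets a bounded number of the sets $U_j$ or $Y_j$. For the knots of $b$, we also have $v_+-y\gtrsim1/k$ on it. Thus, on every middle third,

$$
\int(\Delta a)^2dt\lesssim w^2,\qquad\int(\Delta b)^2dm\lesssim k^{\nu+1}w^2 .
$$

For a polynomial of fixed degree on an interval of length of order $1/k$, the $j$th derivative is bounded by $Ck^{j+1/2}$ times the $L_2$ norm on the middle third. Taking $j\le3$ bounds the contributions of $\Delta a$ and $\Delta b$ to $\|\Delta\|$ by $C\bar\kappa w$. The quadratic continuation preserves this bound. Finally, (16) and the definition of $u$ give the same bound for the intercept. ∎

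*Step 1: information.* The first part of Lemma 4 shows that $\mathbf A$ is positive definite.

Let $\Delta_1,\dots,\Delta_D$ be a basis of $V_n$ whose images under $\psi_0$ are orthonormal in $\mathcal H$. Lemmas 1(i) and 4 give $\sum_l\psi_0[\Delta_l]^2\lesssim\bar\kappa^2$ pointwise. Let $G_n$ be the matrix of $I_{\theta_0}$ in this basis. Its expectation is the identity, and summing the variances of its entries gives

$$
E\|G_n-\mathrm{Id}\|_F^2\lesssim\bar\kappa^2D/n\lesssim\bar\kappa^2r^2. \tag{18}
$$

*Step 2: approximation.* A $C^p$ function has a spline approximation of order $p$ whose $j$th derivative has uniform error $O(k^{j-p})$ for $j\le3$ (Schumaker, 2007, Chapter 6). Changing the first and the last three B-spline coefficients by $O(k^{-p})$, we can match the value at zero and the second-order Taylor polynomial at the right endpoint. This gives $\theta^*\in\mathcal S_k$ with $\eta^*=\eta_0$,

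$$
\|\theta^*-\theta_0\|_\infty\lesssim k^{-p},\qquad\|\theta^*-\theta_0\|\lesssim k^{3-p}.
$$

For large $n$, $\theta^*$ is interior to $\Theta_n$ relative to $\mathcal S_k$. So $r^2\asymp k\log n/n$, and (C4) gives $\bar\kappa r\to0$ and $\sqrt n\,\bar\kappa r^2\to0$.

By (18) and Lemma 4, $\kappa\lesssim\bar\kappa$ with probability tending to one. Theorem 4 therefore applies, and $\tilde\beta-\hat\beta=o_p(n^{-1/2})$.

*Step 3: expansion.* We use a sieve Riesz representer, in the manner of Shen (1997). Lemma 1 gives $\|\psi_0[\hat\theta-\theta^*]\|_n\lesssim r$, and hence $\|\hat\theta-\theta_0\|=O_p(\bar\kappa r)$. With probability tending to one, $\hat\theta$ is therefore a relative interior point of $\Theta_n$, and $\dot\ell_n(\hat\theta)$ vanishes on $V_n$.

Fix $\mathbf e\in\mathbf R^{d-1}$. Let $v_n\in V_n$ satisfy

$$
\langle\psi_0[v_n],\psi_0[\Delta]\rangle_{\mathcal H}=\mathbf e^\top\Delta\beta_{-1}\qquad\text{for all }\Delta\in V_n .
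$$

By Lemma 4, $\|\psi_0[v_n]\|_{\mathcal H}\lesssim1$ and $\|v_n\|\lesssim\bar\kappa$. Lemma 1(ii)–(iv) and Taylor's formula give

$$
\|\psi_{\hat\theta}[v_n]-\psi_0[v_n]\|_n=O_p(\bar\kappa r),\qquad
\|\lambda_{\hat\theta}-\lambda_0-\lambda_0\psi_0[\hat\theta-\theta_0]\|_n=O_p(\bar\kappa r^2).
$$

The score equation is

$$
0=Z(\psi_{\hat\theta}[v_n])-\langle\psi_{\hat\theta}[v_n],\lambda_{\hat\theta}-\lambda_0\rangle_n .
$$

Insert the two bounds, and use the last family in Lemma 3 for the first term. We obtain

$$
Z(\psi_0[v_n])=\langle\psi_0[v_n],\lambda_0\psi_0[\hat\theta-\theta^*]\rangle_n+O_p(\bar\kappa r^2+k^{-p}).
$$

By (18), the inner product equals $\mathbf e^\top(\hat\beta-\beta_0)_{-1}+O_p(\bar\kappa r^2)$. Therefore

$$
\mathbf e^\top(\hat\beta-\beta_0)_{-1}=Z(\psi_0[v_n])+o_p(n^{-1/2}).
$$

*Step 4: limit.* Let $\mathcal T$ be the closure in $\mathcal H$ of $\{\psi_0[\Delta]:\Delta\beta_1=0\}$. The functional $\psi_0[\Delta]\mapsto\mathbf e^\top\Delta\beta_{-1}$ is represented on $\mathcal T$ by $\mathbf e^\top\mathbf A^{-1}\psi^{\rm eff}$. Its projection on $\psi_0[V_n]$ is $\psi_0[v_n]$.

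Splines approximate any $\Delta a$ and $\Delta b$ uniformly on $[0,\tau]$ and $[0,m_0]$. Values of $\Delta b$ above $m_0$ can be absorbed in the intercept. By Lemma 1(i), the distance from any element of $\mathcal T$ to $\psi_0[V_n]$ therefore tends to zero. So $\psi_0[v_n]\to\mathbf e^\top\mathbf A^{-1}\psi^{\rm eff}$ in $\mathcal H$.

Condition (C2) gives $E\{nZ(\phi)^2\}\lesssim\|\phi\|_{\mathcal H}^2$ for deterministic $\phi$. Hence

$$
\sqrt n(\tilde\beta-\beta_0)_{-1}=\mathbf A^{-1}\sqrt n\,Z(\psi^{\rm eff})+o_p(1),
$$

and the central limit theorem gives the stated limit.

In the Poisson model, the score in direction $\Delta$ is $\int_0^T\psi_0[\Delta]\,d(N-\mu_0)$. The map $\phi\mapsto\int_0^T\phi\,d(N-\mu_0)$ is an isometry on $\mathcal H$, and its range is orthogonal to functions of $(X,T)$. So $\int_0^T\psi^{\rm eff}d(N-\mu_0)$ is the efficient score, and $\mathbf B=\mathbf A$. ∎
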